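# SONET/SDH Ring Assignment and Minimum Cuts with Many Demand Scenarios

Claude

*Autonomous unpublished manuscript*

## Abstract

A ring network is built once, but it may have to carry any of $K$ demand scenarios. The task of keeping the traffic between rings small in all of them contains the min-max, or robust, $s$–$t$ cut problem. To our knowledge, all previous guarantees for that problem in general graphs are polynomial in $K$ or in the size of the graph.

We give a randomized $O(\log^{15}n\log K)$-approximation for min-max $s$–$t$ cut on directed or undirected graphs with $n$ nodes. It runs in quasi-polynomial time. For every fixed $\varepsilon>0$, the same method gives a factor $O(n^\varepsilon\log K)$ in polynomial time. With one more factor of $\log n$, these bounds extend to undirected min-max multicut and weighted correlation clustering. They also extend to the federal traffic of an assignment to $k$ rings, provided the local rings may exceed their capacity by a factor $O(\log(kK))$.

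## 1 Introduction

In a two-level SONET/SDH network, customer sites are divided among local rings, and a *federal ring* carries the traffic between them. If $d_{uv}$ is the demand between sites $u$ and $v$, the load of a local ring $Q$ is

$$\sum_{\{u,v\}\cap Q\ne\emptyset}d_{uv}.\tag{1}$$

The federal load is the total demand between sites on different rings.

Goldschmidt, Laugier and Olinick [GLO01] studied this design as the SONET Ring Assignment Problem (SRAP). Their exact method rests on $k$-SRAP, which minimizes the federal load using at most $k$ local rings of capacity $B$. They close by observing that planners examine many demand patterns and therefore solve many related instances.

Separate instances produce separate designs, and only one design can be built. We ask for a single assignment that is good in every scenario. The main difficulty is already present when the only requirement is to separate two sites: the minimum cut problem loses its tractability as soon as one cut must serve several demand matrices.

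### 1.1 Some Related Literature

Min-max $s$–$t$ cut is strongly $\mathcal{NP}$-hard with two scenarios [ABV08]. Adding the scenarios together gives a $K$-approximation; see the survey [ABV09]. Kasperski and Zieliński [KZ09] rule out a polynomial-time factor $\log^{1-\varepsilon}K$ unless $\mathcal{NP}$ has quasi-polynomial-time algorithms.

Charikar, Gupta and Schwartz [CGS17] treat the undirected special case with one scenario per node, consisting of the edges at that node. They obtain a factor $O(\sqrt n)$ for $s$–$t$ cut, multiway cut, multicut and weighted correlation clustering. Kalhan, Makarychev and Zhou [KMZ19] extend this to other norms and give nearly matching integrality gaps for the natural relaxation. Our results replace $\sqrt n$ by $n^\varepsilon$ in polynomial time, and by a polylogarithm in quasi-polynomial time.

For min-max *paths*, Li, Xu and Zhang [LXZ24] and Makarychev, Ovsiankin and Tani [MOT24] obtain polylogarithmic factors in quasi-polynomial time. Theirs is the closest work in spirit, and we share its plan of imposing the scenario budgets on every subproblem of a recursion. A path can be split at a middle node. The contribution here is a way to split a cut in an arbitrary graph.

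For graph partitioning, Makarychev and Makarychev [MM14] allow vector-valued node weights with a single edge cost. Our partitioning applications use the spreading constraints of Even, Naor, Rao and Schieber [ENRS99] and ball growing as in Awerbuch and Peleg [AP90].

Three other ingredients are borrowed. The relaxation is of Sherali–Adams type [SA90]. The max-min formula in Section 4 is in the spirit of Lasry–Lions regularization [LL86] and of max-min representations of piecewise linear functions [Ovc02]. The use of exponential shifts is due to Miller, Peng and Xu [MPX13], and the tail bound for near ties appears in Elkin and Neiman [EN17].

### 1.2 The Multi-Scenario Ring Assignment Problem

Demands are nonnegative integers, and we assume $n=|V|\ge8$ and $K\ge2$. For $S\subseteq V$, let $d^j(S)$ be the scenario-$j$ demand of the arcs leaving $S$. When computing $d^j(S)$, we regard an undirected edge as two opposite arcs, each with the demand of the edge.

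**Min-Max Cut**
*Instance:* A directed or undirected graph $G=(V,E)$, distinct nodes $s,t$, and demands $d^j_{uv}$ for $j=1,\dots,K$.
*Objective:* Find $S$ with $s\in S$ and $t\notin S$ that minimizes $\max_j d^j(S)$.

**Multi-Scenario $k$-SRAP**
*Instance:* An undirected graph with demands $d^j_{uv}$, and integers $k$ and $B$.
*Objective:* Partition $V$ into at most $k$ rings, each of load at most $B$ in every scenario, so as to minimize the largest federal load over the scenarios.

**Theorem 1.1** *Min-Max Cut has randomized approximation algorithms with*

*(a) factor $O(\log^{15}n\log K)$ and expected time $n^{O(\log n/\log\log n)}$ times a polynomial in the input length;*

*(b) factor $O(n^\varepsilon\log K)$ and expected polynomial time, for each fixed $\varepsilon>0$.*

**Theorem 1.2** *Given a feasible instance of Multi-Scenario $k$-SRAP with optimum $C^*$, one can find an assignment to at most $k$ rings in which every local load is $O(B\log(kK))$. Its federal load in every scenario is $O(\log^{16}n\log K)\,C^*$ with the running time in (a), or $O(n^\varepsilon\log K)\,C^*$ with the running time in (b).*

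Section 2 gives the relaxation, and Section 3 shows that ring assignment contains undirected Min-Max Cut. The rounding algorithm is described in Section 4 and analyzed in Section 5. Section 6 applies it to ring assignment and other partitioning problems.

## 2 Linear Programming Formulation

Fix an integer $h\ge2$ and a budget $C$. For every set $A$ of at most $2h+2$ nodes, the variables specify a probability distribution on the subsets of $A$. These distributions must agree under restriction. We think of them as partial descriptions of a random source side $X$. Thus $P[\cdot]$ is defined for every event that mentions at most $2h+2$ nodes. The symbols $\Pr$ and $\mathbb E$ are reserved for the random choices of our algorithms.

A *condition* $\Gamma$ is a list of at most $h$ ordered pairs of nodes. It stands for the event that $c\in X$ and $a\notin X$ for each listed pair $(c,a)$. Repeated pairs and impossible conditions are allowed. Define

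$$p_\Gamma(v)=P[\Gamma,\ v\in X],\qquad y_\Gamma(u,v)=P[\Gamma,\ u\in X,\ v\notin X].$$

These quantities are not divided by $P[\Gamma]$. We write $y$ for $y_\emptyset$, and $\Gamma ca$ for $\Gamma$ with $(c,a)$ appended.

The program $\mathrm{LP}_h(C)$ consists of the consistency constraints and

$$\sum_{(u,v)\in E}d^j_{uv}\,y_\Gamma(u,v)\le C\,P[\Gamma]\qquad\forall j,\ \forall\Gamma.\tag{2}$$

It has $n^{O(h)}K$ variables and constraints. Any distribution on sets $X$ with $\max_jd^j(X)\le C$ gives a feasible solution.

The constraints with $\Gamma=\emptyset$ are not enough on their own. Consider a path of $K$ arcs in which arc $j$ has unit demand in scenario $j$ only. Cutting a uniformly random arc satisfies those constraints with $C=1/K$, although the optimum is $1$.

Consistency implies the triangle inequality for $y$. It also implies the following relations whenever their terms are defined:

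$$p_\Gamma(u)-p_\Gamma(v)\le y_\Gamma(u,v),\qquad y_{\Gamma ca}(u,v)\le y_\Gamma(u,v),\qquad P[\Gamma ca]=y_\Gamma(c,a).\tag{3}$$

## 3 Complexity of the Multi-Scenario Ring Assignment Problem

Extra local capacity and extra rings do not remove the need to solve Min-Max Cut.

**Theorem 3.1** *From an undirected Min-Max Cut instance with optimum $C^*$ and an integer $\alpha\ge1$, given in unary, one can construct in polynomial time a Multi-Scenario $k$-SRAP instance with optimum at most $C^*$. Any assignment for it with local loads at most $\alpha B$ and federal loads at most $C'$, on any number of rings, yields a cut of value at most $C'$.*

**Proof**

Join $\alpha$ copies of the graph in series, so that copy $i$ has terminals $t_{i-1}$ and $t_i$. Give each copy its own $K$ scenarios. Let $k=\alpha+1$, and let $B$ exceed the sum of all demands. Attach a pendant edge to each $t_i$, and add one scenario in which these edges have demand $B$ and all others have demand zero.

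Cut every copy optimally and keep each pendant edge with its terminal. This gives $k$ feasible rings and federal loads at most $C^*$.

Conversely, a ring containing all the terminals has load $(\alpha+1)B$ in the added scenario. Hence some $t_{i-1}$ and $t_i$ lie on different rings. The nodes of copy $i$ on the ring of $t_{i-1}$ form the required cut. ■

**Corollary 3.1** *Unless $\mathcal{NP}=\mathcal{ZPP}$, no polynomial-time algorithm approximates the federal load within a constant, even with any number of rings and a constant-factor increase in local capacity.*

**Proof**

Vector scheduling assigns vectors to $m$ machines so as to minimize the largest coordinate of a machine's total. It has no polynomial-time constant-factor approximation unless $\mathcal{NP}=\mathcal{ZPP}$ [CK04]. It is a special case of undirected Min-Max Cut: use an $s$–$t$ path of $m$ edges for each vector, and let the $i$th edge carry coordinate $\ell$ of the vector in scenario $(i,\ell)$. Now apply Theorem 3.1. ■

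## 4 The Rounding Algorithm

Thresholding $p_\emptyset$ at a uniformly random level cuts demand at most $C$ in expectation in each scenario. All arcs then depend on one random number, so the loads need not be concentrated.

We replace one threshold problem by a union of intersections of narrower threshold problems, one for each pair $(c,a)$, and round them independently. Two properties make this work. The pairs that affect the answer have conditions of small probability, so (2) limits the demand that any one subproblem can cut. In addition, each level of recursion increases the expected cost by a factor of only $1+O(1/h)$.

Set

$$\eta=\frac1{16h},\qquad \Lambda=\lceil6\ln n\rceil,\qquad q=\max\left\{4\lceil n^{1/h}\rceil,\ \frac{6\Lambda}{\eta^2}\right\}.$$

A call receives a condition $\Gamma$, a threshold $\theta$, a width $w>0$, and a function $f$ on $V$ satisfying

$$f(u)-f(v)\le y_\Gamma(u,v)\qquad\forall u,v.\tag{4}$$

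Its *depth* is the length of $\Gamma$.

**Algorithm Round$(\Gamma,f,\theta,w)$**

1. **If** the depth is $h$, **return** $\{v:f(v)>\theta\}$.
2. For all $c,a\in V$, draw independent exponential variables $\xi_c$ and $\xi_{ca}$ with mean $\sigma=\eta w/\Lambda$. Independently draw $\theta'$ uniformly from the interval $(1-2\eta)\theta+[\eta w,(1-4\eta)w]$.
3. **If** one of the exponential variables exceeds $\eta w$, **return** $\{v:f(v)>\theta\}$.
4. **For** all $c,a\in V$, compute
$$b_{ca}=(1-2\eta)f(c)-(1-\eta)\,y_\Gamma(c,a)+\xi_c-\xi_{ca},$$
$$S_{ca}=\text{Round}(\Gamma ca,\ p_{\Gamma ca},\ \theta'-b_{ca},\ w/q).$$
5. **Return** $S=\bigcup_{c}\bigcap_{a}S_{ca}$.

By (3), the recursive calls satisfy (4). There are $n^{O(h)}$ calls in all. For a call of depth less than $h$, define the following from the draws of step 2:

$$L_{ca}(v)=b_{ca}+p_{\Gamma ca}(v),\qquad M_c(v)=\min_aL_{ca}(v),\qquad \Psi(v)=\max_cM_c(v).$$

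**Lemma 4.1** *If a call reaches step 4, then for all $c,a,v$,*

$$L_{va}(v)\ge(1-2\eta)f(v)-\eta w,\tag{5}$$

$$L_{cv}(v)\le(1-2\eta)f(v)-\eta\,y_\Gamma(c,v)+\eta w,\tag{6}$$

$$L_{ca}(v)-L_{cv}(v)\ge\eta\,\big(y_\Gamma(c,a)-y_\Gamma(c,v)-w\big).\tag{7}$$

*In particular, $|\Psi(v)-(1-2\eta)f(v)|\le\eta w$.*

**Proof**

Let $\pi=P[\Gamma,\ c\in X,\ a\notin X,\ v\notin X]$. Since $p_{\Gamma ca}(v)=y_\Gamma(c,a)-\pi$,

$$L_{ca}(v)=(1-2\eta)f(c)+\eta\,y_\Gamma(c,a)-\pi+\xi_c-\xi_{ca}.$$

All the exponential variables lie in $[0,\eta w]$. If $c=v$, then $\pi=0$, which gives (5). If $a=v$, then $\pi=y_\Gamma(c,v)$, and (6) follows from $f(c)\le f(v)+y_\Gamma(c,v)$. For general $a$ we have $\pi\le y_\Gamma(c,v)$, and subtraction gives (7).

Finally, $\min_aL_{va}(v)\le\Psi(v)\le\max_cL_{cv}(v)$. ■

**Lemma 4.2** *Every call returns a set $S$ with*

$$\{f\ge\theta+w\}\subseteq S\subseteq\{f>\theta\}.\tag{8}$$

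*If the call reaches step 4, then also*

$$\{L_{ca}\ge\theta'+w/q\}\subseteq S_{ca}\subseteq\{L_{ca}>\theta'\},\qquad \{\Psi\ge\theta'+w/q\}\subseteq S\subseteq\{\Psi>\theta'\}.\tag{9}$$

**Proof**

We use downward induction on the depth. The sets returned in steps 1 and 3 satisfy (8). Otherwise, (8) for the children is the first part of (9). Taking intersections and unions gives the second part.

If $f(v)\le\theta$, Lemma 4.1 gives $\Psi(v)\le(1-2\eta)\theta+\eta w\le\theta'$, so $v\notin S$. If $f(v)\ge\theta+w$, then

$$\Psi(v)\ge(1-2\eta)\theta+(1-3\eta)w\ge\theta'+\eta w\ge\theta'+w/q,$$

so $v\in S$. ■

## 5 Upper Bounds

We first determine which children of a call can affect a given node. Consider a call of depth less than $h$ and put $\kappa=(1+\eta)w/q$. The choice of $q$ ensures

$$\kappa\le\eta w,\qquad 3\kappa/\sigma\le\eta.\tag{10}$$

A pair $(c,a)$ is *close at $u$* if

$$L_{ca}(u)<M_c(u)+\kappa\qquad\text{and}\qquad M_c(u)>\Psi(u)-\kappa.$$

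The call is *good* if it reaches step 4 and at most $\Lambda^2$ pairs are close at each node.

**Lemma 5.1** *Fix the input of a call of depth less than $h$.*

*(a) The expected number of pairs close at a given node is at most $e^\eta$.*

*(b) The call is good with probability at least $1-4n^{-4}$.*

*(c) If the call is good and $(c,a)$ is close at some node, then $P[\Gamma ca]\le5w$.*

**Proof**

(a) Fix $u$. Say that $(c,a)$ *wins* if $a$ uniquely minimizes $L_{ca}(u)$ and $c$ uniquely maximizes $M_c(u)$.

Suppose $(c,a)$ is close at $u$. Increase $\xi_c$ by $2\kappa$ and $\xi_{ca}$ by $\kappa$. This raises $L_{ca}(u)$ by $\kappa$ and every other $L_{ca'}(u)$ by $2\kappa$, so $a$ becomes the unique minimizer. It raises $M_c(u)$ by at least $\kappa$ and leaves the other $M_{c'}(u)$ unchanged. Thus $(c,a)$ now wins.

This translation multiplies the joint density by $e^{-3\kappa/\sigma}$. By (10),

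$$\Pr[(c,a)\text{ is close at }u]\le e^\eta\Pr[(c,a)\text{ wins}].$$

At most one pair wins, so summing over the pairs proves (a).

(b) Consider independent exponential variables of mean $\sigma$, each shifted by an arbitrary constant. We claim that more than $\Lambda$ of them lie within $\kappa$ of their maximum with probability at most $(\kappa/\sigma)^\Lambda\le e^{-\Lambda}$.

We may assume that there are more than $\Lambda$ variables. Condition on the set of indices of the largest $\Lambda$ and on the values of all the others, the greatest of which is $z$. The largest $\Lambda$ variables are then independent, each conditioned to exceed $z$. By memorylessness, each is at most $z+\kappa$ with probability at most $\kappa/\sigma$. The event in question requires this of all of them, which proves the claim.

For each $u$, apply the claim to the values $M_c(u)$, with all $\xi_{ca}$ fixed. For each $u$ and $c$, apply it to the values $-L_{ca}(u)$, with $\xi_c$ fixed. If none of these $n+n^2$ events occurs, every node has at most $\Lambda^2$ close pairs. Also, each of the $n+n^2$ exponential variables exceeds $\eta w$ with probability $e^{-\Lambda}$. The total probability is at most $4n^2e^{-\Lambda}\le4n^{-4}$.

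(c) Let $(c,a)$ be close at $u$. By Lemma 4.1,

$$(1-2\eta)f(u)-\eta w-\kappa<M_c(u)\le L_{cu}(u)\le(1-2\eta)f(u)-\eta\,y_\Gamma(c,u)+\eta w.$$

With (10), this gives $y_\Gamma(c,u)\le3w$. Closeness also gives $L_{ca}(u)-L_{cu}(u)<\kappa\le\eta w$. Hence (3) and (7) yield

$$P[\Gamma ca]=y_\Gamma(c,a)\le y_\Gamma(c,u)+2w\le5w.\qquad■$$

Now consider the whole recursion, started with $\Gamma=\emptyset$. Every node is *live* in the root call. A node $u$ is live in child $(c,a)$ of a call $\tau$ if all of the following hold:

- $u$ is live in $\tau$, and $\tau$ is good;
- $(c,a)$ is close at $u$;
- $\theta'<\Psi(u)<\theta'+\kappa$.

The run is *regular* if every call with a live node has depth less than $h$ and is good.

**Lemma 5.2** *Given the draws of the ancestors of a call, a node that is live in that call is live in at most $e^{1/(2h)}/q$ of its children in expectation. The run is regular with probability at least $3/4$.*

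**Proof**

The threshold $\theta'$ is independent of the exponential variables and uniform on an interval of length $(1-5\eta)w$. By Lemma 5.1(a), the expectation is at most

$$\frac{e^\eta\kappa}{(1-5\eta)w}=\frac{e^\eta(1+\eta)}{(1-5\eta)q}\le\frac{e^{8\eta}}q=\frac{e^{1/(2h)}}q.$$

Here we used $1/(1-5\eta)\le e^{6\eta}$, which holds because $\eta\le1/32$.

The expected number of depth-$\ell$ calls with a live node is therefore at most $2nq^{-\ell}$. At depth $h$ this is at most $1/8$, since $q^h\ge16n$. Its sum over all depths is at most $4n$.

Liveness in a call is determined before the call makes its own draws. By Lemma 5.1(b), the run is irregular with probability at most $1/8+16n^{-3}<1/4$. ■

An arc $(u,v)$ is *charged* to a call $(\Gamma,f,\theta,w)$ if $u$ is live there and $y_\Gamma(u,v)>\eta w/q$.

**Lemma 5.3** *In a regular run, every arc leaving the output set is charged to some call of depth less than $h$.*

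**Proof**

Suppose $u$ is live in a call with output $S$, where $u\in S$ and $v\notin S$. By regularity, the call has depth less than $h$ and is good. Suppose $(u,v)$ is not charged to it.

Choose $c$ with $u\in\bigcap_aS_{ca}$. Since $v\notin S$, there is an $a$ with $v\notin S_{ca}$. By (9),

$$M_c(u)>\theta',\qquad L_{ca}(v)<\theta'+w/q,\qquad \Psi(v)<\theta'+w/q.$$

By (3), every pair $(c',a')$ satisfies $L_{c'a'}(u)-L_{c'a'}(v)\le y_\Gamma(u,v)\le\eta w/q$. Taking minima and maxima gives the same bound for $\Psi(u)-\Psi(v)$. Therefore

$$\theta'<M_c(u)\le L_{ca}(u)<\theta'+\kappa,\qquad \theta'<M_c(u)\le\Psi(u)<\theta'+\kappa.$$

Thus $u$ is live in child $(c,a)$, and $(u,v)$ leaves that child's output.

Start this argument at the root and repeat it. It must stop before depth $h$, where no node is live. ■

We use the Chernoff bound in the following form. If $Y_i\in[0,Y]$ are independent and $0<\beta\le1$, then

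$$\Pr\Big[\sum_iY_i>e^\beta\sum_i\mathbb EY_i+\lambda Y/\beta\Big]\le e^{-\lambda}.\tag{11}$$

This is Markov's inequality combined with $\mathbb Ee^{\beta Y_i/Y}\le\exp(\beta e^\beta\,\mathbb EY_i/Y)$. The case $Y=0$ is trivial.

**Theorem 5.1** *Take a feasible solution of $\mathrm{LP}_h(C)$, a function $f$ satisfying (4) for $\Gamma=\emptyset$, and a width $w\ge1/q$. With probability at least $1/2$, the set $S=\mathrm{Round}(\emptyset,f,\theta,w)$ satisfies*

$$d^j(S)\le\rho\,C\quad\text{for all }j,\qquad\text{where }\rho=500\,h^4q^3\Lambda^2\ln(4hK).$$

**Proof**

Fix a scenario $j$. For a call $\tau$ with condition $\Gamma$ and width $w_\tau$, define

$$m(\tau)=\frac1{w_\tau}\sum_{\substack{(u,v)\in E\\ u\text{ live in }\tau}}d^j_{uv}\,y_\Gamma(u,v).$$

If $\tau$ has a live node, then $P[\Gamma]\le5qw_\tau$. At the root this follows from $w\ge1/q$. Elsewhere it is Lemma 5.1(c) applied to the parent. Constraint (2) now gives

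$$m(\tau)\le5qC\qquad\text{for every call }\tau.\tag{12}$$

Let $m'(\tau)$ be the sum of $m$ over the children of $\tau$. Each child has width $w_\tau/q$, and $y_{\Gamma ca}\le y_\Gamma$. A node is live in at most $\Lambda^2$ children. By (12) and Lemma 5.2,

$$m'(\tau)\le\Lambda^2q\,m(\tau)\le Y:=5\Lambda^2q^2C,\qquad \mathbb E\,m'(\tau)\le e^{1/(2h)}m(\tau),$$

where the expectation is over the draws of $\tau$.

Let $Z_\ell$ be the sum of $m(\tau)$ over the calls of depth $\ell$. Given all draws at smaller depths, the variables $m'(\tau)$ at depth $\ell$ are independent, because each depends only on the draws of its own call. Apply (11) with $\beta=1/(2h)$ and $\lambda=\ln(4hK)$. With probability at least $3/4$,

$$Z_{\ell+1}\le e^{1/h}Z_\ell+2h\lambda Y$$

holds for all $\ell<h$ and all scenarios simultaneously. Since $Z_0\le qC$, it follows that

$$Z_\ell\le e\,(qC+2h^2\lambda Y)\le11e\,h^2\lambda\Lambda^2q^2C\qquad(\ell\le h).$$

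The arcs charged to $\tau$ have total demand at most $(q/\eta)\,m(\tau)$. If the run is also regular, Lemma 5.3 gives

$$d^j(S)\le16hq\sum_{\ell<h}Z_\ell\le176e\,h^4q^3\Lambda^2\lambda\,C\le\rho\,C.$$

Both events hold with probability at least $1/2$. ■

The conclusion and (8) can be checked, so we repeat the algorithm until they hold. Continuous draws are only a convenience. Every random comparison involves a variable of density $O(q^{h+1})$. Polynomially many bits per draw therefore reproduce all $n^{O(h)}$ comparisons with probability close to one.

**Proof of Theorem 1.1**

Add the constraints $p_\emptyset(s)=1$ and $p_\emptyset(t)=0$. Use binary search to find the least integer $C\ge0$ for which the program is feasible. This $C$ is at most the optimum.

Run Round$(\emptyset,p_\emptyset,0,1)$. By (8), its output contains $s$ and excludes $t$. By Theorem 5.1, an expected constant number of runs gives a cut of value at most $\rho C$.

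For (a), take $h=\lceil\log_2n/\log_2\log_2n\rceil$. Then $q=O(h^2\log n)$, and

$$\rho=O\big(h^{10}\log^5n\,\log(hK)\big)=O(\log^{15}n\log K).$$

For (b), take a constant $h\ge2$ with $h>3/\varepsilon$. Then $\rho=O(n^{3/h}\log^2n\log K)$. ■

## 6 Algorithms for Ring Assignment and Related Problems

In this section $G$ is undirected. We add to $\mathrm{LP}_h(C)$ the constraints

$$y(u,v)=y(v,u)\le1/4\qquad\forall u,v,\tag{13}$$

so that $y$ is a pseudometric.

A partition whose crossing demand is at most $C$ in every scenario gives a feasible solution: put each part into $X$ independently with probability $1/2$. In that solution, $1-4y(u,v)$ equals one if $u$ and $v$ share a part and zero otherwise.

### 6.1 Partitions of Small Diameter

**Theorem 6.1** *From a solution of $\mathrm{LP}_h(C)$ satisfying (13), one can find a partition whose parts have $y$-diameter at most $1/8$ and whose crossing demand is $O(\rho\log n)\,C$ in every scenario. This takes an expected $O(\log n)$ runs of Round and polynomial additional time.*

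**Proof**

Put $R=1+\lfloor\log_2n\rfloor$ and $r=1/(16R)$. We cover $V$ by sets called *cores*, in phases.

A phase starts with the uncovered nodes as its working set. Choose a node of that set. Find the least $i\ge0$ for which its ball of radius $(i+1)r$ in the working set has at most twice as many nodes as its ball of radius $ir$. Then $i\le R-1$. Declare the smaller ball a core, remove the larger ball from the working set, and repeat until that set is empty.

Each phase covers at least half of the uncovered nodes, so there are at most $R$ phases. Cores have diameter at most $2(R-1)r$, and different cores of one phase are more than $r$ apart.

For each phase, let $A$ be the union of its cores. Apply Theorem 5.1 with

$$f(v)=-\min_{z\in A}y(v,z),\qquad\theta=-r/4,\qquad w=r/4\ge1/q.$$

The resulting set contains $A$, and all its nodes are at distance less than $r/4$ from $A$.

Delete the edges leaving these sets. Also delete all edges with $y(u,v)\ge r/2$, whose demand is at most $C/r$ by (2). The deleted demand is at most $(R\rho+16R)C$ in each scenario. Take the remaining connected components as the parts.

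Let $u$ and $v$ be joined by a remaining path, and consider the phase that covers $u$. The path stays inside the set found for that phase. The cores nearest to two consecutive nodes of the path are less than $r/4+r/2+r/4=r$ apart, so they coincide. Hence

$$y(u,v)\le2(R-1)r+r/4\le1/8.\qquad■$$

### 6.2 Ring Assignment

**Proof of Theorem 1.2**

Let $W^j_v$ be the total scenario-$j$ demand at site $v$, and write $W^j(Q)=\sum_{v\in Q}W^j_v$. The load (1) of a ring $Q$ lies between $W^j(Q)/2$ and $W^j(Q)$. Feasibility therefore implies $W^j(V)\le2kB$. It also implies that the solution obtained from an optimal assignment satisfies

$$\sum_vW^j_v\,\big(1-4y(u,v)\big)\le2B\qquad\forall u,\ \forall j.\tag{14}$$

Find the least integer $C\ge0$ for which $\mathrm{LP}_h(C)$ with (13) and (14) is feasible. Then $C\le C^*$. Apply Theorem 6.1.

All terms of (14) are nonnegative, and $1-4y(u,v)\ge1/2$ within a part. Every part $Q$ thus has $W^j(Q)\le4B$ for all $j$.

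Assign the parts independently and uniformly to $k$ rings. Apply (11) with $\beta=1$ and $\lambda=\ln(2kK)$. With probability at least $1/2$, every local load is at most

$$2eB+4B\ln(2kK).$$

Repeat until this holds. Combining parts does not increase the federal load. The two choices of $h$ from the proof of Theorem 1.1 give the stated bounds. ■

**Remark.** The recursion is needed for the case where $C$ is much smaller than $B$. Otherwise there is a simpler method. Give each core an independent uniform radius in $(0,r/4)$, and in Theorem 6.1 use the union of the resulting neighborhoods in place of Round. By (14), the demand leaving any one neighborhood is at most $4B$. The expected total over all phases is at most $4RC/r$. By (11), the federal load is $O(C\log^2n+B\log K)$ with constant probability. For the common-capacity model $C=B$ of [GLO01], this gives a capacity factor $O(\log^2n+\log K)$ in expected polynomial time.

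### 6.3 Other Partitioning Problems

**Corollary 6.1** *The two factors for the federal load in Theorem 1.2, with their running times, also hold for the $K$-scenario min-max versions of these undirected problems:*

*(a) multicut, including multiway cut;*

*(b) correlation clustering, in which a partition pays for positive edges between parts and negative edges within parts;*

*(c) partition into at most $k$ parts of at most $\lceil n/k\rceil$ nodes, if the output may have parts of up to $2\lceil n/k\rceil$ nodes.*

**Proof**

In each case we add valid constraints, minimize $C$, and apply Theorem 6.1.

(a) Require $y(s_i,t_i)=1/4$ for each terminal pair. No part contains such a pair.

(b) Impose (2) on the positive edges. For each $j$, also require $\sum d^j_{uv}(1-4y(u,v))\le C$, where the sum is over the negative edges. Negative edges within parts then cost at most $2C$.

(c) Require $\sum_v(1-4y(u,v))\le\lceil n/k\rceil$ for every $u$. The parts have at most $2\lceil n/k\rceil$ nodes. While there are more than $k$ parts, merge the two smallest. Their union has at most $2n/(k+1)$ nodes. ■

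With one scenario per node, parts (a) and (b) give the improvement over [CGS17] stated in Section 1.1.

## 7 Conclusions

One cut can be chosen for many demand scenarios with a polylogarithmic loss in quasi-polynomial time, even in a directed graph. For ring assignment, the same holds for the federal load, with no additional rings and a logarithmic increase in local capacity. Corollary 3.1 shows that constant losses should not be expected in polynomial time.

We have not optimized the exponents, and we make no claim that the algorithm is practical. Two questions remain. The first is whether a polylogarithmic factor can be reached in polynomial time. The second is where the best factor lies between the almost logarithmic lower bound of [KZ09] and the bound of Theorem 1.1.

## References

[ABV08] H. Aissi, C. Bazgan, and D. Vanderpooten. Complexity of the min–max (regret) versions of min cut problems. *Discrete Optimization*, 5(1):66–73, 2008.

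[ABV09] H. Aissi, C. Bazgan, and D. Vanderpooten. Min–max and min–max regret versions of combinatorial optimization problems: A survey. *European Journal of Operational Research*, 197(2):427–438, 2009.

[AP90] B. Awerbuch and D. Peleg. Sparse partitions. In *Proceedings of FOCS*, 1990.

[CGS17] M. Charikar, N. Gupta, and R. Schwartz. Local guarantees in graph cuts and clustering. In *Proceedings of IPCO*, 2017.

[CK04] C. Chekuri and S. Khanna. On multidimensional packing problems. *SIAM Journal on Computing*, 33(4):837–851, 2004.

[EN17] M. Elkin and O. Neiman. Efficient algorithms for constructing very sparse spanners and emulators. In *Proceedings of SODA*, 2017.

[ENRS99] G. Even, J. Naor, S. Rao, and B. Schieber. Fast approximate graph partitioning algorithms. *SIAM Journal on Computing*, 28(6):2187–2214, 1999.

[GLO01] O. Goldschmidt, A. Laugier, and E. V. Olinick. SONET/SDH ring assignment with capacity constraints. Technical Report 01-EMIS-05, Southern Methodist University, 2001.

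[KMZ19] S. Kalhan, K. Makarychev, and T. Zhou. Correlation clustering with local objectives. In *Proceedings of NeurIPS*, 2019.

[KZ09] A. Kasperski and P. Zieliński. On the approximability of minmax (regret) network optimization problems. *Information Processing Letters*, 109(5):262–266, 2009.

[LL86] J.-M. Lasry and P.-L. Lions. A remark on regularization in Hilbert spaces. *Israel Journal of Mathematics*, 55:257–266, 1986.

[LXZ24] S. Li, C. Xu, and R. Zhang. Polylogarithmic approximations for robust $s$-$t$ path. In *Proceedings of ICALP*, 2024.

[MM14] K. Makarychev and Y. Makarychev. Nonuniform graph partitioning with unrelated weights. arXiv:1401.0699, 2014.

[MOT24] Y. Makarychev, M. Ovsiankin, and E. Tani. Approximation algorithms for $\ell_p$-shortest path and $\ell_p$-network design problems. In *Proceedings of ICALP*, 2024.

[MPX13] G. L. Miller, R. Peng, and S. C. Xu. Parallel graph decompositions using random shifts. In *Proceedings of SPAA*, 2013.

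[Ovc02] S. Ovchinnikov. Max-min representation of piecewise linear functions. *Beiträge zur Algebra und Geometrie*, 43(1):297–302, 2002.

[SA90] H. D. Sherali and W. P. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM Journal on Discrete Mathematics*, 3(3):411–430, 1990.
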